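\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{Def}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Msp}{M_{\rm sp}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Storage--Communication Pareto Front of Hybrid Federated Split Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hybrid federated split learning (HFSL), a worker either stores the whole neural network or cuts it twice and leaves the middle part to an edge server. Existing designs optimize the cuts, which leaves open whether a different kind of protocol could do better. We settle this question for the forward pass of fully connected softplus networks of any depth and widths, in the high-precision regime. Among all protocols, with arbitrary coding of the weights and unlimited interaction, the Pareto front between worker storage and per-sample communication is the convex envelope of federated learning and the two-cut splits, with the cuts placed inside the linear layers. The upper and lower bounds differ by at most two stored numbers per neuron. To attain the front we propose precision splitting, a scheme with one round trip that sends different bit planes of a sample through different cuts. Its storage can be smaller than that of every layer split by an arbitrarily large factor. The lower bound rests on a converse for all analytic models, which shows that communication must pay for the entropy of the input gradient.
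\end{abstract}

\section{Introduction}
Wireless devices often have to work with neural networks that strain their memory and processors. In federated learning (FL) \cite{fl}, a device, also called a worker, downloads the whole model and then processes its samples alone. In split learning (SL) \cite{sl,ushape}, it keeps only a few layers, but must communicate with a server for every sample. The hybrid federated split learning (HFSL) framework of Yin, Chen and Tao \cite{hfsl} lets each worker choose between these extremes. A worker that splits keeps a head and a tail of the network, so that it can evaluate the loss without sharing its labels. The two cut layers are chosen to trade the local burden against the communication burden.

The Pareto front found in this way is the front of a finite menu of protocols, and many protocols are missing from the menu. The worker could store coded combinations of the weights or upload sketches of its features. The server could return local approximations of the network, and the two could interact over many rounds. This raises a question that no optimization of cut layers can answer: \emph{for a given amount of communication per sample, how much of the model must the worker hold, whatever the protocol?}

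We answer this question for the forward pass. Two cuts turn out to generate all corners of the front. Between the corners, layer splitting is far from optimal. Time sharing does not help there, since a worker that alternates between two splits must store the parameters of both.

\subsection{Related Work}
Cut selection has been studied for inference \cite{neuro} and for training with two cuts \cite{hfsl,lyu}. The choice between FL and SL is optimized together with the batch size in \cite{guo}. A polynomial-time algorithm for cut selection, and an approximation scheme that includes resource allocation, are given in \cite{wei}. The complexity of scheduling is studied in \cite{ganian}. Splitting is combined with low-precision worker-side layers in \cite{auto,xie}. However, all these works optimize within a prescribed family of protocols.

Trade-offs between storage and communication are known for file retrieval \cite{man} and linear function retrieval \cite{wan}. In those models the demand reaches the server for free, whereas in SL uploading the sample is a principal cost. For two-party computation of smooth functions, Abelson \cite{abelson} bounded the number of real messages by the rank of a mixed Hessian, and algebraic refinements appear in \cite{luo}. This rank is the closest antecedent of our converse. However, those bounds require smooth messages. They do not cover protocols that exchange bits \cite{yao}, and our optimal scheme depends on manipulating bits. We know of no earlier characterization of the storage--communication front for deep networks.

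Our proofs use several existing ideas. Lemma~\ref{lem:proj} is an entropy form of the Brascamp--Lieb inequalities \cite{bcct,maldague,bbfl}, and it is proved with local entropy averages \cite{hs}. The derivative estimate in Lemma~\ref{lem:grad} is related to nonconcentration inequalities \cite{gressman}. Lemma~\ref{lem:rank} uses Ax's theorem \cite{ax} and the rank formula for mixed matrices \cite{murota,geelen}. The scheme draws on defect correction \cite{stetter} and on the view of signals as bit levels in \cite{adt}.

\subsection{Contributions and Outline}
We obtain the following results.
\begin{itemize}
\item We determine the storage--communication front of fully connected softplus networks over all protocols, up to two stored numbers per neuron (Theorem~\ref{thm:main}). For layers of equal width $n$, this gap is at most a fraction $3/n$ of the model size.
\item We prove a converse for every analytic model (Theorem~\ref{thm:conv}). It turns a linear-algebra inequality for the model's derivatives into a lower bound for randomized interactive protocols, even on average and with errors.
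\item We propose precision splitting (Theorem~\ref{thm:ach}), which attains the convex envelope of the splits on every single sample, with one upload and one download.
\end{itemize}
Section~\ref{sec:model} gives the model and the main theorem. Sections~\ref{sec:conv} and~\ref{sec:alg} establish its lower and upper bounds. Section~\ref{sec:ex} evaluates the front on two examples, and Section~\ref{sec:con} concludes.

\section{System Model}\label{sec:model}
Workers in HFSL have separate links to the server, so we consider one worker. The network has $L\ge2$ layers, widths $n_0,\dots,n_L$, and computes
\begin{equation}\label{eq:net}
a_0=x,\qquad z_l=W_la_{l-1}+\beta_l,\qquad a_l=\sigma(z_l)\ \ (l<L),\qquad F(x;w)=z_L .
\end{equation}
Here $\sigma(z)=\ln(1+e^z)$ is the softplus function, applied entrywise. Layer $l$ has $P_l=n_l(n_{l-1}+1)$ parameters. The numbers of parameters and of neurons are
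\[
P=\sum_{l=1}^LP_l,\qquad N=\sum_{l=0}^Ln_l .
\]
The sample $x$ lies in $[0,1]^{n_0}$. The parameter vector $w=(W_l,\beta_l)_l$ lies in a compact box $\mathcal W\subset\R^P$ with nonempty interior, which may be arbitrarily small.

\subsection{General Protocols}
Let $b$ be the precision in bits and let $\varepsilon=2^{-b}$. A protocol has two phases. In the \emph{placement} phase, the server computes an arbitrary bit string $Z$ from $w$, and the worker stores it. In the \emph{delivery} phase, the worker receives $x$, and the parties exchange bits according to a protocol tree that may depend on $Z$. The worker's bits depend on $x$, $Z$ and the history, and the server's bits depend on $w$ and the history. Denote the transcript by $\Pi$. Finally the worker computes $\hat y$ from $(x,Z,\Pi)$. An error occurs if $\|\hat y-F(x;w)\|_\infty>\varepsilon$.

The parties may share randomness that is independent of $(x,w)$. All maps are measurable, and neither computation nor the number of rounds is restricted.

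\begin{Def}
A pair $(c,M)$ is achievable if there are protocols for $b\to\infty$ such that $Z$ has at most $Mb+o(b)$ bits and, for independent uniform $x$ and $w$, the expected length of $\Pi$ is at most $cb+o(b)$ and the error probability tends to zero.
\end{Def}

Thus $c$ and $M$ count full-precision numbers, and $c$ includes both directions of the link.

\subsection{Two-Cut Splits}
FL has $(c,M)=(0,P)$. In a split $(S,H)$ with $0\le S\le H\le L$, the server executes layers $S+1,\dots,H$, and the communication is
\[
c_{S,H}=n_S+n_H .
\]
Ordinarily the worker stores all other layers. Section~\ref{sec:pre} shows that a square factor of layer $S$ and of layer $H+1$ can also be moved to the server without extra communication. The storage then becomes $M_{S,H}=m_S^-+m_H^+$, where $m_0^-=m_L^+=0$ and otherwise
\begin{equation}\label{eq:store}
m_S^-=\sum_{l<S}P_l+n_S(n_{S-1}-n_S)_+,\qquad
m_H^+=(n_H+1)(n_{H+1}-n_H)_++\sum_{l>H+1}P_l .
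\end{equation}
The lower convex nonincreasing envelope of $(0,P)$ and the points $(c_{S,H},M_{S,H})$ is
\begin{equation}\label{eq:env}
\Msp(c)=\max_{\lambda\ge0}\big(P-\gamma(\lambda)-\lambda c\big),\qquad
\gamma(\lambda)=\max\Big\{0,\ \max_{S\le H}\big(P-M_{S,H}-\lambda c_{S,H}\big)\Big\}.
\end{equation}

\subsection{Problem Formulation}
The goal is to find the Pareto front over all protocols,
\[
M^*(c)=\inf\{M:\ (c,M)\text{ is achievable}\}.
\]

\begin{theorem}\label{thm:main}
For the network \eqref{eq:net}, with any depth and widths, and for every $c\ge0$,
\begin{equation}
\Msp(c)-2N\ \le\ M^*(c)\ \le\ \Msp(c).
\end{equation}
The upper bound is attained by a deterministic protocol with one round trip that is correct for all $x$ and $w$.
\end{theorem}

\section{Converse Analysis}\label{sec:conv}
We first prove a lower bound for general models and then evaluate it for \eqref{eq:net}. Logarithms written $\log$ have base two. For a random vector $Y$, let $\Ent_b(Y\mid\cdot)$ be the conditional Shannon entropy of $\lfloor2^bY\rfloor$.

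\subsection{Assumptions}
\begin{assumption}\label{as:an}
(Analyticity) The model $F:[0,1]^n\times\mathcal W\to\R^m$ is real analytic on a neighborhood of its domain.
\end{assumption}

For $\xi=(x,\theta)\in[0,1]^{n+m}$ and a linear subspace $V\subset\R^P$, define
\begin{equation}
J_\xi(w)=\big(F(x;w),\ \nabla_x(\theta^TF(x;w))\big),\qquad
\rho_w(V)=\max_\xi\ \rank\big(D_wJ_\xi(w)|_V\big).
\end{equation}
One may think of $V$ as the parameter directions that the worker does not store, and of $\rho_w(V)$ as the communication that this causes.

\begin{assumption}\label{as:rank}
(Rank inequality) The constants $\lambda,\gamma\ge0$ satisfy $\dim V\le\lambda\rho_w(V)+\gamma$ for almost every $w\in\mathcal W$ and all subspaces $V\subset\R^P$.
\end{assumption}

\subsection{Analysis of the Lower Bound}
The worker asks only for the value of $F$. The first lemma shows that the communication must also cover the worker's uncertainty about the gradient in $x$.

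\begin{lemma}\label{lem:grad}
Under Assumption~\ref{as:an}, consider a deterministic protocol with expected length $\ell$ and error probability $p_e$. For every $\theta\in[0,1]^m$ and every integer $t\ge1$,
\[
\Ent_b\big(J_{(x,\theta)}(w)\mid x,Z\big)\le\ell+Cb\,(tp_e+1/t)+C\log(2t),
\]
where $C$ depends only on $F$ and its domain.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:grad}.
\end{proof}

The second lemma shows that a small storage cannot remove this uncertainty.

\begin{lemma}\label{lem:proj}
Under Assumptions~\ref{as:an} and~\ref{as:rank}, let $\xi$ and $w$ be independent and uniform. Uniformly over all discrete functions $Z$ of $w$,
\[
\Ent(Z)+\lambda\,\Ent_b\big(J_\xi(w)\mid\xi,Z\big)\ge(P-\gamma)b-o(b).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proj}.
\end{proof}

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:an} and~\ref{as:rank}, every achievable pair satisfies $M+\lambda c\ge P-\gamma$.
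\end{theorem}
\begin{proof}
Fix the shared randomness, average Lemma~\ref{lem:grad} over $\theta$, and insert it into Lemma~\ref{lem:proj}. The resulting inequality is affine in $\Ent(Z)$, $\ell$ and $p_e$, so it can be averaged over the shared randomness. Divide by $b$, let $b\to\infty$, and then let $t\to\infty$.
\end{proof}

It remains to bound all subspaces $V$, including those that mix weights of different layers. The third lemma shows that none of them improves on the two-cut splits by more than $2N$ dimensions.

\begin{lemma}\label{lem:rank}
For the network \eqref{eq:net}, almost every $w$, all subspaces $V\subset\R^P$ and all $\lambda\ge0$,
\[
\dim V\le\lambda\rho_w(V)+\gamma(\lambda)+2N .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

Theorem~\ref{thm:conv} and Lemma~\ref{lem:rank} give $M\ge P-\gamma(\lambda)-\lambda c-2N$ for every $\lambda\ge0$. By \eqref{eq:env}, this is the lower bound of Theorem~\ref{thm:main}.

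\subsection{Discussion}
HFSL processes minibatches, so a protocol might code across samples. The next result bounds the possible gain by the traffic of one minibatch.

\begin{corollary}
If $B$ independent samples are processed jointly with total communication $Bc$, then $M\ge\Msp(c)-2N-Bc$.
\end{corollary}
\begin{proof}
Let $\rho^B_w$ be the rank function of the model $(F(x_1;w),\dots,F(x_B;w))$. Start from $V_0=V$, and let $V_{i+1}$ be the kernel of $D_wJ_\xi(w)|_{V_i}$ at a point $\xi$ that attains $\rho_w(V_i)$. Then
\[
B\rho_w(V_B)\le\sum_{i<B}\rho_w(V_i)=\dim V-\dim V_B\le\rho^B_w(V).
\]
Lemma~\ref{lem:rank} for $V_B$ gives $\dim V\le(1+\lambda/B)\rho^B_w(V)+\gamma(\lambda)+2N$. Theorem~\ref{thm:conv} now gives $M+(B+\lambda)c\ge P-\gamma(\lambda)-2N$.
\end{proof}

The bound also constrains the computing load. Suppose that the worker reads the same storage locations for every sample, as it does when executing dense layers. Unread locations can be discarded, so it must read at least $\Msp(c)-2N$ numbers per sample.

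The lower bound applies to any training protocol that works from all weights in $\mathcal W$ and delivers the prediction to the worker, as HFSL does. We do not determine the optimal extra cost of the backward pass. The result is asymptotic in $b$, like a degrees-of-freedom result for a wireless channel, and we do not quantify the $o(b)$ term of the converse.

\section{Precision Splitting Algorithm}\label{sec:alg}
In this section, constants in $O(\cdot)$ depend only on the widths and on $\mathcal W$.

\subsection{Preliminary}\label{sec:pre}
\subsubsection{Useful Cuts}
Call $S$ a \emph{left record} if $n_S<n_l$ for all $l<S$. Call $H$ a \emph{right record} if $n_H<n_l$ for all $l>H$. No left record exceeds a right record. Given any split, replace $S$ by the first minimizer of $n_l$ on $[0,S]$, and $H$ by the last minimizer on $[H,L]$. This increases neither $c_{S,H}$ nor $M_{S,H}$, so only records matter in \eqref{eq:env}.

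\subsubsection{Cuts Inside a Layer}
For a left record $S\ge1$, we can write
\[
W_S=U\,[\,I\ \ X\,]\,Q,
\]
where $Q$ is a permutation matrix, $U$ consists of $n_S$ columns of $W_S$, and $|X_{ij}|\le1$. To see this, take a basis matrix of an $n_S$-dimensional space containing the rows of $W_S$, select a maximal minor of largest modulus, and apply Cramer's rule. We place the cut after the map $a\mapsto[\,I\ X\,]Qa$.

For a right record $H<L$, the transposed factorization gives
\[
W_{H+1}a+\beta_{H+1}=Q\left(\begin{bmatrix}I\\X\end{bmatrix}(Ua+\beta')+\begin{bmatrix}0\\\beta''\end{bmatrix}\right),
\]
and we place the cut after $a\mapsto Ua+\beta'$.

All these factorizations concern different layers. The network therefore becomes a chain of smooth modules with exactly $P$ bounded real parameters, together with permutations that take $O(1)$ bits. The cut $S$ has dimension $n_S$ and is preceded by $m_S^-$ parameters. The cut $H$ has dimension $n_H$ and is followed by $m_H^+$ parameters.

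\subsubsection{Nesting}
Each vertex of $\Msp$ minimizes $M+\lambda c$ for an open interval of $\lambda>0$. Among record splits, this amounts to minimizing $m_S^-+\lambda n_S$ and $m_H^++\lambda n_H$ separately. As $\lambda$ grows, the minimizing widths cannot increase, so $S$ cannot decrease and $H$ cannot increase. Hence, of two adjacent vertices, the one with smaller $c$ is either FL or has its server part inside that of the other. We call it the \emph{inner} vertex $(c_{\rm in},M_{\rm in})$, and call the other the \emph{outer} vertex $(c_{\rm out},M_{\rm out})$.

\subsection{Overall Framework}
Fix $\alpha\in[0,1]$, and put $\varepsilon_1=\varepsilon^\alpha$ and $\varepsilon_2=\varepsilon^{1-\alpha}$. Let $[\cdot]_\eta$ denote entrywise rounding to multiples of $\eta$. Let $G$ be the server part of the outer split. If the inner vertex is a split, write $G=G_3\circ G_2\circ G_1$, where $G_2$ is its server part. A tilde denotes a module whose parameters are rounded to multiples of $\varepsilon_2$.

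Algorithm~\ref{alg} uploads the leading bits of the feature through the outer cut. The remaining bits form a small perturbation, and coarse weights suffice to carry a small perturbation to the inner cut. On the downlink, the leading bits pass through the inner cut, and the server corrects the result through the outer cut.

\begin{algorithm}[t]
\caption{Precision Splitting}\label{alg}
\begin{algorithmic}[1]
\STATE The worker stores the modules outside $G$ to accuracy $\varepsilon$. It also stores $\tilde G$ if the inner vertex is FL, and $\tilde G_1,\tilde G_3$ otherwise.
\STATE Given $x$, the worker computes the input $q$ of $G$ and uploads $\bar q=[q]_{\varepsilon_1}$.
\IF{the inner vertex is FL}
\STATE The server returns $r=[G(\bar q)-\tilde G(\bar q)]_\varepsilon$.
\STATE The worker sets $\hat g=\tilde G(q)+r$.
\ELSE
\STATE Together with $\bar q$, the worker uploads $r'=[\tilde G_1(q)-\tilde G_1(\bar q)]_\varepsilon$.
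\STATE The server computes $y=G_2(G_1(\bar q)+r')$.
\STATE The server returns $\bar y=[y]_{\varepsilon_2}$ and $r=[G_3(y)-\tilde G_3(\bar y)]_\varepsilon$.
\STATE The worker sets $\hat g=\tilde G_3(\bar y)+r$.
\ENDIF
\STATE The worker applies the modules after $G$ to $\hat g$ and outputs the result.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and Cost}
\begin{theorem}\label{thm:ach}
For all $x$ and $w$, Algorithm~\ref{alg} has error $O(\varepsilon)$. It stores $(\alpha M_{\rm out}+(1-\alpha)M_{\rm in})b+O(1)$ bits and communicates $(\alpha c_{\rm out}+(1-\alpha)c_{\rm in})b+O(1)$ bits.
\end{theorem}
\begin{proof}
The worker stores $M_{\rm out}$ parameters with $b+O(1)$ bits each, and $M_{\rm in}-M_{\rm out}$ further parameters with $(1-\alpha)b+O(1)$ bits each.

All arguments and parameters stay in fixed compact sets. Hence, for each composite module $A$, both $A-\tilde A$ and its input Jacobian are $O(\varepsilon_2)$. It follows that
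\begin{equation}\label{eq:mixed}
(A-\tilde A)(q)-(A-\tilde A)(\bar q)=O(\varepsilon_2\varepsilon_1)=O(\varepsilon).
\end{equation}

In the FL case, \eqref{eq:mixed} gives $\hat g=G(q)+O(\varepsilon)$. Each entry of $\bar q$ takes $\alpha b+O(1)$ bits. So does each entry of $r$, since $r=O(\varepsilon_2)$. There are $c_{\rm out}$ such entries, and $c_{\rm in}=0$.

In the other case, \eqref{eq:mixed} gives $G_1(\bar q)+r'=G_1(q)+O(\varepsilon)$. Thus $\hat g=G_3(y)+O(\varepsilon)=G(q)+O(\varepsilon)$. Again $r=O(\varepsilon_2)$, so the $c_{\rm out}$ entries of $(\bar q,r)$ take $\alpha b+O(1)$ bits each. Since $r'=O(\varepsilon_1)$, the $c_{\rm in}$ entries of $(r',\bar y)$ take $(1-\alpha)b+O(1)$ bits each.

In both cases the modules outside $G$ add an error of $O(\varepsilon)$.
\end{proof}

Running the algorithm with $b+O(1)$ in place of $b$ makes the error at most $\varepsilon$. Varying $\alpha$ covers every segment of $\Msp$, and beyond the last vertex $\Msp$ is constant. This completes the proof of Theorem~\ref{thm:main}.

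Labels are never transmitted. Unlike \cite{hfsl}, we allow $S=0$ and $H=L$. When the outer split has $S=0$, the leading bits of the raw sample are uploaded. Otherwise the server sees only a function of the feature at the outer cut. We claim no formal privacy guarantee.

\section{Numerical Examples}\label{sec:ex}
The values in this section are evaluations of \eqref{eq:store} and \eqref{eq:env}.

\subsection{Constant Width}
If all widths equal $n$, every split has $c=2n$, and $2N/P\le3/n$. Theorem~\ref{thm:main} gives
\[
1-\frac{c}{2n}-\frac3n\ \le\ \frac{M^*(c)}{P}\ \le\ 1-\frac{c}{2n},\qquad0\le c\le2n .
\]
For $c<2n$, no layer split is feasible, so ordinary HFSL stores the entire model. At $c=1.8n$, precision splitting stores one tenth of it. The ratio is unbounded as $c$ approaches $2n$.

\subsection{Two Bottlenecks}
Take the widths $(1024,128,1024,1024,1024,1024,128,1024)$. Then $P=3{,}675{,}392$ and $2N=12{,}800$. The vertices of $\Msp$ are FL and the splits $(1,6)$, $(1,7)$ and $(0,7)$. Table~\ref{tab} compares the storage requirements.

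\begin{table}[ht]
\centering
\caption{Worker storage in full-precision numbers}\label{tab}
\begin{tabular}{r|r|r|r}
\hline
$c$ & Ordinary HFSL & Precision splitting & Lower bound\\
\hline
128 & 3,675,392 & 1,952,832 & 1,940,032\\
192 & 3,675,392 & 1,091,552 & 1,078,752\\
256 & 263,296 & 230,272 & 217,472\\
704 & 263,296 & 172,480 & 159,680\\
1152 & 131,200 & 114,688 & 101,888\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We determined the high-precision storage--communication front for the forward pass of dense softplus networks, up to two numbers per neuron. FL and the two-cut splits give its corners, and precision splitting gives the segments between them. Neither coding of the weights nor further interaction can improve on it by more than this gap. Theorem~\ref{thm:conv} also covers convolutional and attention models with analytic nonlinearities, but evaluating their rank inequalities remains open. So do the optimal cost of the backward pass and the front at small fixed precision.

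\appendices
\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
Write $J=J_{(x,\theta)}(w)$ and $R=(Z,\Pi)$. The constant $C$ may change from line to line. Each event $\{R=r\}$ is a product set $\mathcal X_r\times\mathcal W_r$. Given $R$, the sample $x$ is therefore uniform on $\mathcal X_R$ and independent of $w$. Since $x$ is independent of $Z$,
\[
\E\log\frac1{|\mathcal X_R|}=I(x;R)=I(x;\Pi\mid Z),
\]
where $|\cdot|$ denotes volume. Transcripts are prefix-free, so $I(x;\Pi\mid Z)+\Ent(\Pi\mid x,Z)=\Ent(\Pi\mid Z)\le\ell$. Also $\Ent_b(J\mid x,Z)\le\Ent(\Pi\mid x,Z)+\Ent_b(J\mid x,R)$. It thus suffices to prove
\begin{equation}\label{eq:goalA}
\Ent_b(J\mid x,R)\le\E\log\frac1{|\mathcal X_R|}+Cb\,(tp_e+1/t)+C\log(2t).
\end{equation}

\emph{Step 1: the gradient lies in a known ellipsoid.}
Given $R$, draw $w_0,\dots,w_t$ from the conditional law of $w$, independently of each other and of $(x,w)$. Set $w_{t+1}=w$. Given $(x,R)$, the vectors $w_0,\dots,w_{t+1}$ are independent and identically distributed. Define
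\[
f_i(x)=\varepsilon^{-1}\theta^T\big(F(x;w_i)-F(x;w_0)\big),\qquad g_i=\nabla f_i(x),\qquad
\Sigma=I+\sum_{i=1}^tg_ig_i^T .
\]
Put $\Sigma'=\Sigma+g_{t+1}g_{t+1}^T$ and $q=g_{t+1}^T\Sigma^{-1}g_{t+1}$. We have $\sum_{i=1}^{t+1}g_i^T\Sigma'^{-1}g_i\le n$, and the last term of this sum equals $q/(1+q)$. Exchangeability and Markov's inequality give $\Pr(q>1)\le2n/(t+1)$.

The output $\hat y$ is a function of $(x,R)$, and each $(x,w_i,R)$ has the law of $(x,w,R)$. Let $\mathcal G$ be the event that $q\le1$ and $\|F(x;w_i)-\hat y\|_\infty\le\varepsilon$ for all $0\le i\le t+1$. Then
\[
\Pr(\mathcal G^c)\le(t+2)p_e+2n/(t+1).
\]
Condition on $(x,R,w_0,\dots,w_t)$. On $\mathcal G$, the first component of $J/\varepsilon$ lies in a known cube of side two. The second lies in a known translate of $\{g:g^T\Sigma^{-1}g\le1\}$. All semi-axes of this ellipsoid are at least one, so it meets at most $C\sqrt{\det\Sigma}$ unit cells. In any case $\lfloor J/\varepsilon\rfloor$ has at most $2^{Cb}$ values. Conditioning on the copies does not change $\Ent_b(J\mid x,R)$, and hence
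\begin{equation}\label{eq:A1}
\Ent_b(J\mid x,R)\le C+\E\big[1_{\mathcal G}\log\sqrt{\det\Sigma}\big]+Cb\Pr(\mathcal G^c).
\end{equation}

\emph{Step 2: the ellipsoid is small on average.}
Fix $w_0,\dots,w_t$, and let $\mathcal B=\{x\in[0,1]^n:|f_i(x)|\le2m,\ 1\le i\le t\}$. The event $\mathcal G$ implies $x\in\mathcal B$. By the Cauchy--Binet formula, $\det\Sigma$ is the sum of the squares of all minors of $[g_1\cdots g_t]$, including the empty minor. So $\sqrt{\det\Sigma}$ is at most the sum of their absolute values. There are at most $(t+n)^n$ minors.

A minor of order $k\le n$ is the Jacobian determinant of $k$ functions $f_i$ in $k$ coordinates of $x$. We use the following finiteness theorem \cite{gab,bm}: if a map is real analytic near a compact box, then its fibers in the box have a bounded number of connected components. Apply it to the map that records these $k$ functions $\varepsilon f_i$, the other $n-k$ coordinates of $x$, the vector $\theta$, and the $k+1$ parameter vectors involved. It shows that, with the other coordinates frozen, each value of the $k$ functions has at most $C$ preimages at which the minor is nonzero.

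By the area formula and Fubini's theorem, the absolute value of the minor has integral at most $C(4m)^k$ over $\mathcal B$. Therefore $\int_{\mathcal B}\sqrt{\det\Sigma}\,dx\le Ct^n$.

Let $\Theta=1+1_{\{x\in\mathcal B\}}\sqrt{\det\Sigma}$. Given $(R,w_0,\dots,w_t)$, the sample is uniform on $\mathcal X_R$, so $\E[\,|\mathcal X_R|\Theta\,]\le1+Ct^n$. By Jensen's inequality,
\[
\E\big[1_{\mathcal G}\log\sqrt{\det\Sigma}\big]\le\E\log\Theta\le\E\log\frac1{|\mathcal X_R|}+\log(1+Ct^n).
\]
Together with \eqref{eq:A1}, this proves \eqref{eq:goalA}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}
\emph{Step 1: linear maps.}
Let $A_1,\dots,A_r$ be linear maps on $\R^P$, and let $\mu,\gamma'\ge0$ satisfy
\begin{equation}\label{eq:BL}
\dim V\le\mu\sum_{j=1}^r\rank(A_j|_V)+\gamma'\quad\text{for all subspaces }V.
\end{equation}
We claim that, uniformly over random vectors $Y\in[0,1]^P$,
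\begin{equation}\label{eq:lin}
\Ent_k(Y)\le\mu\sum_j\Ent_k(A_jY)+\gamma'k+o(k).
\end{equation}
Otherwise there are vectors $Y_k$, for a sequence of $k\to\infty$, that violate the inequality by a fixed positive multiple of $k$. For a subspace $T$, let $\chi(T)$ be the limit of $\Ent_k(\mathrm{proj}_TY_k)/k$ along a fixed nonprincipal ultrafilter on this sequence. Then $\chi(0)=0$, and
\begin{align*}
&0\le\chi(T')-\chi(T)\le\dim T'-\dim T\qquad(T\subset T'),\\
&\chi(T+T')+\chi(T\cap T')\le\chi(T)+\chi(T').
\end{align*}
The second line is submodularity of entropy. Indeed, up to $O(1)$ bits, the quantized projections on $T$ and $T'$ jointly determine the one on $T+T'$, and each determines the one on $T\cap T'$.

For $\tau\in[0,1]$, put
\[
g_\tau(U)=\tau\dim U-\chi(U),\qquad\psi_T(\tau)=\sup_{U\subset T}g_\tau(U).
\]
Grouping the subspaces $U$ by dimension shows that $\psi_T$ is a maximum of finitely many affine functions with distinct slopes. Moreover, $\psi_T(0)=0$ and $\psi_T(1)=\dim T-\chi(T)$.

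Let $T_0=\R^P$, and let $T_j$ be the row space of $A_j$. For all but finitely many $\tau$, there is $\eta>0$ such that, for $0\le j\le r$, every $U\subset T_j$ with $g_\tau(U)\ge\psi_{T_j}(\tau)-2\eta$ has dimension $\psi'_{T_j}(\tau)$. Choose $U_j\subset T_j$ within $\eta$ of the supremum. Submodularity gives
\[
g_\tau(U_0\cap U_j)\ge g_\tau(U_j)+g_\tau(U_0)-g_\tau(U_0+U_j)\ge\psi_{T_j}(\tau)-2\eta .
\]
Hence $\psi'_{T_j}(\tau)\le\dim(U_0\cap T_j)$. The rank of $A_j$ on $U_0^\perp$ is $\dim T_j-\dim(U_0\cap T_j)$, so \eqref{eq:BL} yields
\[
P-\psi'_{T_0}(\tau)\le\mu\sum_{j=1}^r\big(\dim T_j-\psi'_{T_j}(\tau)\big)+\gamma'.
\]
Integration over $\tau$ gives $\chi(T_0)\le\mu\sum_{j\ge1}\chi(T_j)+\gamma'$. Since $\Ent_k(A_jY)=\Ent_k(\mathrm{proj}_{T_j}Y)+O(1)$, this contradicts the choice of $Y_k$.

\emph{Step 2: finitely many points $\xi$.}
Fix $w$ satisfying Assumption~\ref{as:rank}. Every minor of $D_wJ_\xi(w)|_V$, in any basis of any $V$, is a polynomial of degree at most $P$ in the entries of $D_wJ_\xi(w)$. As functions of $\xi$, all these minors lie in one space of analytic functions. Its dimension is at most a constant $D=D(P,n,m)$.

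Requiring vanishing at a generic point lowers the dimension of any nonzero space of analytic functions. Thus, for almost every $(\xi_1,\dots,\xi_r)$, no nonzero member of this space vanishes at $D$ of the points. For every $V$, the rank of $D_wJ_{\xi_j}(w)|_V$ then equals $\rho_w(V)$ for all but at most $D$ indices $j$. Consequently \eqref{eq:BL} holds with
\[
A_j=D_wJ_{\xi_j}(w),\qquad\mu=\lambda/r,\qquad\gamma'=\gamma+\lambda DP/r .
\]
By Fubini's theorem, almost every tuple has this property for almost every $w$. Fix such a tuple, and write $\phi_j=J_{\xi_j}$.

\emph{Step 3: linearization at each scale.}
For $w'\in\mathcal W$, let $\eta_k(w')$ be the positive part of
\[
\sup_Y\ \frac1k\Big(\Ent(Y)-\mu\sum_j\Ent_k\big(D\phi_j(w')Y\big)\Big)-\gamma',
\]
where $Y$ ranges over the laws on the finite grid $2^{-k}\mathbb Z^P\cap[0,1)^P$. Rational probabilities suffice, so $\eta_k$ is measurable. It is at most $P$ and tends to zero almost everywhere by \eqref{eq:lin}. Hence $\E\eta_k(w)\to0$.

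Put $Q_i=\lfloor2^{ik}w\rfloor$ and $Y_i=2^{-k}Q_{i+1}-Q_i$. Sums over $i$ below run from $1$ to $\lfloor b/k\rfloor-1$. The map $\phi_j$ is Lipschitz, so $Q_i$ determines $\lfloor2^{ik}\phi_j(w)\rfloor$ up to $O(1)$ values. The chain rule therefore gives
\begin{align}
\Ent_b(w\mid Z)&=\sum_i\Ent(Y_i\mid Q_i,Z)+O(k),\label{eq:ch1}\\
\Ent_b(\phi_j(w)\mid Z)&\ge\sum_i\Big(\Ent_{(i+1)k}(\phi_j(w)\mid Q_i,Z)-O(1)\Big).\label{eq:ch2}
\end{align}
Condition on one value of $(Q_i,Z)$, and let $w'\in\mathcal W$ be any point of the corresponding dyadic cell. Since $2i\ge i+1$, Taylor's theorem gives
\[
\phi_j(w)=\text{const}+2^{-ik}D\phi_j(w')Y_i+O(2^{-(i+1)k}).
\]
Under this conditioning, it follows that
\[
\Ent(Y_i)\le\mu\sum_j\Ent_{(i+1)k}(\phi_j(w))+k\big(\gamma'+\eta_k(w')\big)+O(1).
\]
Average $w'$ over the conditional law of $w$, average over $(Q_i,Z)$, and sum over $i$. Using \eqref{eq:ch1}, \eqref{eq:ch2} and $\Ent_b(w\mid Z)\ge Pb-\Ent(Z)-O(1)$, we obtain
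\[
\Ent(Z)+\frac\lambda r\sum_j\Ent_b(\phi_j(w)\mid Z)\ge b\big(P-\gamma'-\E\eta_k(w)-O(1/k)\big)-O(k).
\]
The constants do not depend on $b$, $k$ or $Z$.

Take any sequence $Z=Z_b$. Letting $b\to\infty$ and then $k\to\infty$ shows that the lower limit of the left side divided by $b$ is at least $P-\gamma'$. Integrate over the tuple with Fatou's lemma, and let $r\to\infty$. This proves the inequality for every sequence $Z_b$, which is equivalent to the stated uniformity.\hfill$\square$

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Fix $w$ such that every square submatrix of every $W_l$ is nonsingular, and the entries of the $W_l$ together with $1$ are linearly independent over $\Q$. Almost every $w$ qualifies. We use three standard facts.

\begin{itemize}
\item \emph{Ax's theorem} \cite{ax}. Let $y_1,\dots,y_r$ be analytic functions on a connected real analytic manifold, linearly independent over $\Q$ modulo constants. Then $\R(y,e^y)$ has transcendence degree at least $r+\rank(Dy)$ over $\R$. Adjoining a function that raises the Jacobian rank also raises the transcendence degree. Hence a field that contains the $y_i$, the $e^{y_i}$ and a system of local coordinates has transcendence degree at least $r$ plus the dimension of the manifold.

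\item \emph{Constant rank.} If an analytic map has constant rank near a point, its local fiber through the point is a connected analytic manifold. The image of the differential is the same at all points of this fiber, because it is the tangent space of the local image.

\item \emph{Mixed matrices} \cite{murota,geelen}. Suppose that a matrix has $h$ independent indeterminate entries, in distinct rows and distinct columns, and that its other entries are constants. For each indeterminate, delete either its row or its column. The generic rank of the matrix equals $h$ plus the minimum, over these choices, of the rank of the remaining matrix.
\end{itemize}

Write $v\in V$ as $(v_l,v_l^0)_l$, with matrices $v_l$ and bias vectors $v_l^0$. Define
\[
f_v(x,\theta)=\theta^TD_wF(x;w)v,
\]
and let $\phi(x,\theta)\in V^*$ be the functional $v\mapsto f_v(x,\theta)$. The gradient of $f_v$ consists of the entries of $D_wJ_\xi(w)v$. Thus $\rho=\rho_w(V)$ is the maximal rank of $D\phi$. By analyticity, this maximum is the same on the cube and on all of $\R^{n_0+n_L}$. Let $d$ be the maximal rank of $D_\theta\phi$, which is the maximal rank of $D_wF|_V$, and put $u=\rho-d$.

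We shall find a subspace of $V$ with small codimension and bound it layer by layer. Roughly, $u$ limits the columns of $v_l$ that can be used, and $d$ limits the rows.

\subsection{Algebraic Independence}
Let $h$ be the number of hidden neurons. For a hidden neuron $\nu$, put $\zeta_\nu=e^{z_\nu}$ and $s_\nu=\sigma'(z_\nu)=\zeta_\nu/(1+\zeta_\nu)$. Note that $e^{a_\nu}=1+\zeta_\nu$. Below, $a,z,\zeta,s$ without subscripts refer to the hidden neurons.

We claim that the coordinates of $(x,a,\zeta)$, as functions of $x$, are algebraically independent over $\R$. Suppose that this holds for $x$ and the hidden layers before $l$. An integer relation $\sum_\nu(p_\nu z_\nu+q_\nu a_\nu)=\text{const}$ implies
\[
\prod_\nu\zeta_\nu^{p_\nu}(1+\zeta_\nu)^{q_\nu}=\text{const}.
\]
So the relation is trivial whenever the $\zeta_\nu$ involved are algebraically independent.

Consider first a relation among $z_1,\dots,z_l,a_1,\dots,a_{l-1}$. It is affine in the independent variables $a_0,\dots,a_{l-1}$. The coefficient of $a_{l-1}$ is $W_l^Tp_l+q_{l-1}$, with $q_0=0$. It must vanish, so $p_l=0$ by the choice of $w$. The relation then involves only earlier layers and is trivial. By Ax's theorem, the field generated by $x,a_1,\dots,a_{l-1},\zeta_1,\dots,\zeta_l$ has transcendence degree equal to its number of generators.

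In particular $\zeta_1,\dots,\zeta_l$ are algebraically independent. Hence $z_1,\dots,z_l,a_1,\dots,a_l$ satisfy no nontrivial integer relation modulo constants. A second application of Ax's theorem adds $a_l$ to the independent family and completes the induction.

\subsection{A Subspace That Vanishes Along a Fiber}
Regard $(x,\theta,a,s)$ as free coordinates on $\Omega=\R^{n_0+n_L+h}\times(0,1)^h$. On $\Omega$, define $z_l=W_la_{l-1}+\beta_l$ and
\[
\delta_L=\theta,\qquad\delta_l=\diag(s_l)W_{l+1}^T\delta_{l+1},\qquad
\tilde f_v=\sum_{l=1}^L\delta_l^T(v_la_{l-1}+v_l^0).
\]
Let $\tilde\phi:\Omega\to V^*$ collect the $\tilde f_v$. The actual states of the network form the zero set $\Gamma$ of
\[
\pi=\Big(\ln\frac{s_\nu}{1-s_\nu}-z_\nu,\ \ a_\nu+\ln(1-s_\nu)\Big)_\nu .
\]
The map $\pi$ is a submersion, since its Jacobian in $(s_1,a_1,s_2,a_2,\dots)$ is triangular with nonzero diagonal. The manifold $\Gamma$ is parametrized by $(x,\theta)$, and $\tilde f_v=f_v$ on $\Gamma$ by backpropagation. By the previous subsection, no nonzero polynomial vanishes on $\Gamma$.

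The Jacobian of $\Psi=(\tilde\phi,\pi)$ has rational entries. It therefore attains its maximal rank over $\Omega$ at almost every point of $\Gamma$, and this rank is $2h+\rho$. Choose such a point $\omega\in\Gamma$ with three further properties, each of which holds almost everywhere:
\begin{enumerate}
\item $D_\theta\phi$ has rank $d$;
\item no entry of $W_{l+1}^T\delta_{l+1}$ vanishes, for $1\le l<L$;
\item the numbers $s_\nu$ are algebraically independent over $\Q$.
\end{enumerate}
The local fiber $\mathcal L$ of $\Psi$ through $\omega$ has codimension $\rho$ in $\Gamma$. By the first property, the differential of the projection from $\mathcal L$ to $x$ has a kernel of constant dimension $n_L-d$. After shrinking, the image of this projection is a connected analytic manifold $\mathcal Y$ of dimension $n_0-u$.

Let $V'$ consist of the $v\in V$ for which the full differential of $\tilde f_v$ on $\Omega$ vanishes at $\omega$. Since $\dim\Omega\le2N$,
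\begin{equation}\label{eq:codim}
\dim V\le\dim V'+2N .
\end{equation}
For $v\in V'$, the covector $(v,0)$ annihilates the image of $D\Psi(\omega)$. By constant rank, $d\tilde f_v$ then vanishes at every point of $\mathcal L$. By the second property, $(a_0,\dots,a_{L-1},\delta_1,\dots,\delta_L)$ are local coordinates on $\Omega$. Differentiating in $\delta_l$ gives
\begin{equation}\label{eq:vanish}
v_la_{l-1}+v_l^0=0\quad\text{on }\mathcal Y,\qquad v\in V',\ 1\le l\le L .
\end{equation}

Let $\alpha_l$ be the dimension of the space of linear forms in $a_l$ that are constant on $\mathcal Y$, for $0\le l<L$. By \eqref{eq:vanish}, every row of $v_l$ is such a form in $a_{l-1}$, and it determines the corresponding bias.

Order the non-input neurons by layer, and arbitrarily within each layer. Call $\nu$ a \emph{pivot} if the first nonzero weight row of some $v\in V'$ is the row of $\nu$. Let $\varpi_l$ be the number of pivots in layer $l$. Filtering $V'$ by the position of the first nonzero row gives
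\begin{equation}\label{eq:prod}
\dim V'\le\sum_{l=1}^L\varpi_l\,\alpha_{l-1}.
\end{equation}

\subsection{The Constraint Imposed by $u$}
Let $T$ be the set of hidden neurons whose $z_\nu$ is constant on $\mathcal Y$. Let $t_l$ count those in layer $l$, with $t_0=t_L=0$. We claim that
\begin{equation}\label{eq:alpha}
\sum_{l=0}^{L-1}\alpha_l\le u+|T| .
\end{equation}
Let $\Lambda$ be the space of $(p,q)\in\Q^{2h}$ such that $p^Tz+q^Ta$ is constant on $\mathcal Y$, and let $k=\dim\Lambda$. An integer basis of $\Lambda$ defines a map $K:(0,\infty)^h\to\R^k$ with components
\[
\sum_\nu\big(p_\nu\ln\zeta_\nu+q_\nu\ln(1+\zeta_\nu)\big).
\]
Its Jacobian has entries $(p_\nu+q_\nu s_\nu)/\zeta_\nu$. By the third property of $\omega$, its rank $\kappa$ at $\zeta(\omega)$ is maximal, and hence constant nearby. We may shrink $\mathcal Y$ without changing $\alpha_l$, $T$ or $\Lambda$, so that $\zeta(\mathcal Y)$ lies in the local fiber of $K$.

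By constant rank, any $(p,q)\in\Lambda\otimes\R$ in the left kernel at $\zeta(\omega)$ satisfies $p_\nu+q_\nu s_\nu=0$ on all of $\mathcal Y$. For $\nu\notin T$, this forces $p_\nu=q_\nu=0$. For $\nu\in T$, it determines $p_\nu$ from $q_\nu$. Therefore
\[
k-\kappa\le|T|.
\]

Now consider the field generated by $(x,a,\zeta)$ restricted to $\mathcal Y$. The components of $e^K$ are rational in $\zeta$, are constant on $\zeta(\mathcal Y)$, and have Jacobian rank $\kappa$ there. So $\zeta$ contributes at most $h-\kappa$ to the transcendence degree. The functions $(x,a)$ contribute at most $n_0+h-\sum_l\alpha_l$. On the other hand, $2h-k$ of the functions $(z,a)$ are linearly independent over $\Q$ modulo constants, and the field contains them and their exponentials. Ax's theorem gives
\[
(2h-k)+(n_0-u)\le(h-\kappa)+\Big(n_0+h-\sum_l\alpha_l\Big).
\]
Thus $\sum_l\alpha_l\le u+k-\kappa$, which proves \eqref{eq:alpha}.

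The forms counted by $\alpha_l$ include $t_l$ coordinates of $a_l$ and $t_{l+1}$ rows of $W_{l+1}$. Since all square submatrices of $W_{l+1}$ are nonsingular, these span a space of dimension $t_l+\min\{t_{l+1},n_l-t_l\}$. With $e_l=\alpha_l-t_l$, we obtain
\begin{equation}\label{eq:left}
\min\{t_{l+1},n_l-t_l\}\le e_l\le n_l-t_l\quad(0\le l<L),\qquad\sum_le_l\le u .
\end{equation}

\subsection{The Constraint Imposed by $d$}
Put $B_L=I$ and $B_l=B_{l+1}W_{l+1}\diag(s_l)$. On $\Gamma$,
\[
D_wF\,v=\sum_lB_l(s)\,(v_la_{l-1}+v_l^0).
\]
The minors of order $d+1$ of this map on $V$ are polynomials that vanish on $\Gamma$. So they vanish identically, and the right side has rank at most $d$ for all real $a_0,\dots,a_{L-1}$ and $s$.

For each pivot $\nu$, choose $v^\nu\in V'$ whose first nonzero weight row is that of $\nu$. For generic vectors $\hat a_{l-1}$, the vectors $v_l^\nu\hat a_{l-1}$ belonging to the pivots of layer $l$ are in echelon form. They span a space $R_l\subset\R^{n_l}$ of dimension $\varpi_l$.

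Substitute $a_{j-1}=\tau^{L-j+1}\hat a_{j-1}$ for all $j$. For a pivot $\nu$ in layer $l$, divide $v^\nu$ by $\tau^{L-l+1}$ and let $\tau\to\infty$. The earlier layers of $v^\nu$ vanish, including their biases, so its image tends to $B_l(s)v_l^\nu\hat a_{l-1}$. Hence
\begin{equation}\label{eq:flow}
\dim\sum_lB_l(s)R_l\le d\quad\text{for all }s .
\end{equation}

Consider the linear system in the unknowns $r_l\in R_l$ and $y,y'\in\R^h$ given by
\[
y_l-r_l-W_ly'_{l-1}=0\quad(1\le l\le L),\qquad y'_\nu-s_\nu y_\nu=0\quad(\nu\text{ hidden}),
\]
where $y'_0=0$ and $y_L=0$. Eliminating $y$ and $y'$ shows that its rank is $2h$ plus the dimension in \eqref{eq:flow}.

Apply the mixed matrix formula to the entries $-s_\nu$. In a minimizing choice, let $T'$ be the set of neurons whose row is deleted. Let $t'_l$ count those in layer $l$, with $t'_0=t'_L=0$. In the remaining matrix, each $\nu\notin T'$ has the unit row $y'_\nu=0$, and each $\nu\in T'$ has a unit column for $y_\nu$. Eliminating them contributes $h$ to the rank.

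What is left is block diagonal. Block $l$ sends $r_l$ and the $T'$-coordinates of $y'_{l-1}$ to the coordinates of $r_l+W_ly'_{l-1}$ outside $T'$, up to sign. Let $e'_l$ be its rank. The generic rank of the system is then $2h+\sum_le'_l$. Restricting each block to its two groups of columns in turn gives
\begin{equation}\label{eq:right}
\varpi_l\le t'_l+e'_l,\quad\min\{t'_{l-1},n_l-t'_l\}\le e'_l\le n_l-t'_l\quad(1\le l\le L),\qquad\sum_le'_l\le d .
\end{equation}

\subsection{Reduction to Two Cuts}
By \eqref{eq:prod}, \eqref{eq:left} and \eqref{eq:right}, we have $\dim V'-\lambda\rho\le\Phi$, where
\[
\Phi=\sum_{l=1}^L(t'_l+e'_l)(t_{l-1}+e_{l-1})-\lambda\sum_{l=0}^{L-1}e_l-\lambda\sum_{l=1}^Le'_l .
\]
We maximize $\Phi$ over real $t_l,t'_l\in[0,n_l]$ that vanish at $l=0$ and $l=L$, and over real $e_l,e'_l$ between their limits in \eqref{eq:left} and \eqref{eq:right}.

With the primed variables fixed, $\Phi$ is affine in $(t,e)$. If the coefficient of $e_l$ is nonnegative, we take its upper limit, which is affine in $t$. Otherwise we take its lower limit, which is concave in $t$. The resulting function of $t$ is convex, so it is maximized at a vertex of the box. The same argument then applies to the primed variables. We may thus assume that all $t_l,t'_l$ belong to $\{0,n_l\}$, and that each $e_l,e'_l$ equals one of its limits.

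Write $\bar\alpha_l=t_l+e_l$ and $\bar\varpi_l=t'_l+e'_l$. If either sequence vanishes identically, then $\Phi\le0$. Otherwise let $j$ be the first index with $\bar\alpha_j>0$. Then $t_j=0$, since $t_j=n_j$ would force $j\ge1$ and $e_{j-1}>0$. So either $e_j=n_j$, and we set $S=j$, or $e_j=n_{j+1}<n_j$, and we set $S=j+1$. In both cases,
\[
\sum_le_l\ge n_S,\qquad\bar\alpha_l=0\ \ (l<S-1),\qquad\bar\alpha_{S-1}\le\min\{n_{S-1},n_S\}.
\]
The same argument at the last index with $\bar\varpi_j>0$ gives an $H$ such that
\[
\sum_le'_l\ge n_H,\qquad\bar\varpi_l=0\ \ (l>H+1),\qquad\bar\varpi_{H+1}\le\min\{n_H,n_{H+1}\}.
\]
Conditions with an index out of range are omitted. Only the layers $S\le l\le H+1$ contribute to $\sum_l\bar\varpi_l\bar\alpha_{l-1}$, and there are three cases.
\begin{itemize}
\item If $S\le H$, the sum is at most
\[
n_S\min\{n_{S-1},n_S\}+\sum_{l=S+1}^Hn_ln_{l-1}+n_H\min\{n_H,n_{H+1}\}\le P-M_{S,H},
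\]
where the first term is absent if $S=0$ and the last is absent if $H=L$. Hence $\Phi\le P-M_{S,H}-\lambda c_{S,H}$.
\item If $S=H+1$, the sum is at most $n_Sn_H\le P_S\le P-M_{H,S}$. Hence $\Phi\le P-M_{H,S}-\lambda c_{H,S}$.
\item If $S>H+1$, the sum is zero and $\Phi\le0$.
\end{itemize}
In every case $\Phi\le\gamma(\lambda)$. Together with \eqref{eq:codim}, this proves the lemma.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{fl} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{sl} O.~Gupta and R.~Raskar, ``Distributed learning of deep neural network over multiple agents,'' \emph{J. Netw. Comput. Appl.}, vol.~116, 2018.
\bibitem{ushape} P.~Vepakomma, O.~Gupta, T.~Swedish, and R.~Raskar, ``Split learning for health: Distributed deep learning without sharing raw patient data,'' arXiv:1812.00564, 2018.
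\bibitem{hfsl} B.~Yin, Z.~Chen, and M.~Tao, ``Predictive GAN-powered multi-objective optimization for hybrid federated split learning,'' arXiv:2209.02428, 2022.
\bibitem{neuro} Y.~Kang \emph{et al.}, ``Neurosurgeon: Collaborative intelligence between the cloud and mobile edge,'' in \emph{Proc. ASPLOS}, 2017.
\bibitem{lyu} S.~Lyu, Z.~Lin, G.~Qu, X.~Chen, X.~Huang, and P.~Li, ``Optimal resource allocation for U-shaped parallel split learning,'' arXiv:2308.08896, 2023.
\bibitem{guo} K.~Guo, X.~Li, X.~Wang, H.~H. Yang, W.~Feng, and T.~Q.~S. Quek, ``Accelerating wireless distributed learning via hybrid split and federated learning optimization,'' arXiv:2511.19851, 2025.
\bibitem{wei} W.~Wei and X.~Chen, ``Efficient resource optimization for split federated learning,'' arXiv:2608.17849, 2026.
\bibitem{ganian} R.~Ganian, F.~Mc~Inerney, and D.~Tsigkari, ``Makespan minimization in split learning: From theory to practice,'' arXiv:2602.06693, 2026.
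\bibitem{auto} A.~Banitalebi-Dehkordi \emph{et al.}, ``Auto-Split: A general framework of collaborative edge-cloud AI,'' arXiv:2108.13041, 2021.
\bibitem{xie} S.~Xie, W.~Guo, S.~Song, J.~Zhang, Y.-J.~A. Zhang, and K.~B. Letaief, ``Task-oriented communication with hybrid-precision models,'' arXiv:2607.16766, 2026.
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{wan} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``Cache-aided general linear function retrieval,'' arXiv:2012.14394, 2020.
\bibitem{abelson} H.~Abelson, ``Lower bounds on information transfer in distributed computations,'' \emph{J. ACM}, vol.~27, 1980.
\bibitem{luo} Z.-Q. Luo and J.~N. Tsitsiklis, ``On the communication complexity of distributed algebraic computation,'' \emph{J. ACM}, vol.~40, 1993.
\bibitem{yao} A.~C.-C. Yao, ``Some complexity questions related to distributive computing,'' in \emph{Proc. STOC}, 1979.
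\bibitem{bcct} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, 2008.
\bibitem{maldague} D.~Maldague, ``Regularized Brascamp--Lieb inequalities and an application,'' \emph{Q. J. Math.}, vol.~73, 2022.
\bibitem{bbfl} J.~Bennett, N.~Bez, T.~C. Flock, and S.~Lee, ``Stability of the Brascamp--Lieb constant and applications,'' \emph{Amer. J. Math.}, vol.~140, 2018.
\bibitem{hs} M.~Hochman and P.~Shmerkin, ``Local entropy averages and projections of fractal measures,'' \emph{Ann. of Math.}, vol.~175, 2012.
\bibitem{gressman} P.~T. Gressman, ``Geometric averaging operators and nonconcentration inequalities,'' \emph{Anal. PDE}, vol.~15, 2022.
\bibitem{ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, 1971.
\bibitem{murota} K.~Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
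\bibitem{geelen} J.~F. Geelen, ``Maximum rank matrix completion,'' \emph{Linear Algebra Appl.}, vol.~288, 1999.
\bibitem{stetter} H.~J. Stetter, ``The defect correction principle and discretization methods,'' \emph{Numer. Math.}, vol.~29, 1978.
\bibitem{adt} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{gab} A.~M. Gabrielov, ``Projections of semi-analytic sets,'' \emph{Funct. Anal. Appl.}, vol.~2, 1968.
\bibitem{bm} E.~Bierstone and P.~D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, 1988.
\end{thebibliography}
\end{document}
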